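# Exact Asymptotics of the Minimum List Decoding Error Probability for Joint Source-Channel Coding with Markovian Source and Markov-Modulated Binary Noise below the Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimum error probability of joint source-channel coding with a fixed list size $L\ge2$, up to a factor $1+o(1)$. The source is an irreducible aperiodic Markov chain. The channel is a binary symmetric channel whose crossover probability is driven by another such chain, known to the receiver, and lies in $(0,1/2)$ for at least one state. The result holds strictly between the critical rate for list size $L$ and the ordinary critical rate, that is, for Gallager parameter $1<\rho<L$. In this range no code beats random coding even by a constant factor. In the non-lattice case, the minimum has a closed form and exceeds the sphere-packing bound by the factor $L^\rho\Gamma(L-\rho)/\Gamma(L)$. The converse rests on a rigidity theorem for reversible particle systems. The range $\rho\le 1$, and with it ordinary decoding, is not settled.

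**Index Terms.** Markov chain, joint source-channel coding, list decoding, finite-length analysis, exact asymptotics

## I. Introduction

A finite-length bound is useful when it can be evaluated and is close to the optimal performance. In the large deviation regime, closeness can be measured at three levels:

1. the exponent;
2. the polynomial factor;
3. the constant factor.

Only the third level ensures that the relative error of the bound vanishes.

For Markovian sources and conditional additive channels, Yaguchi and Hayashi [1], building on Hayashi and Watanabe [2], derived computable bounds that reach the first level above the critical rate for strongly non-hidden noise. For symmetric memoryless channels, the second level was reached by Elias [3], Dobrushin [4], and Altuğ and Wagner [5]. Honda [6] found the constant for the average error probability of *random* codes on a broad class of memoryless channels. That constant differs from the sphere-packing constant, so these results do not tell us whether a well-designed code can do better. Hayashi [7] met a similar constant gap at fixed error probability.

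Below the critical rate, the sphere-packing exponent is still attained if the decoder may output a list of $L$ messages and $L$ is at least the slope $\rho$ of the exponent [8], [9, Problem 5.20], [10]. The same constant gap appears there. We are not aware of a published result that closes it, even for the binary symmetric channel (BSC).

This paper closes the gap for $1<\rho<L$. We treat Markovian sources and BSCs modulated by a Markovian state known to the receiver, under Assumption 1 below. This class includes the BSC and the Gilbert–Elliott channel with receiver-known state. The converse applies to every encoder, however it depends on the source and the channel. For the BSC with uniform messages, it covers every positive rate below the critical rate and every list size $L>\rho$.

**Table I. Comparison of results on the error probability**

| | Precision | Converse for all codes | Markov | List size |
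|---|---|---|---|---|
| [1], [2] | Exponent | Yes | Yes | $1$ |
| [8], [9], [10] | Exponent | Yes | No | Fixed |
| [3], [4], [5] | Polynomial factor | Yes | No | $1$ |
| [6] | Constant factor | No | No | $1$ |
| This paper ($1<\rho<L$) | Constant factor | Yes | Yes | $L\ge2$ |

The proof regards the log-likelihoods of the most likely messages as particles, which move when one output bit is flipped. For any code this gives a reversible system. A small list error probability with $\rho>1$ forces the number of leading particles to have more than two moments. We show that any two particles then move either identically or independently, and this yields a Poisson lower bound.

Several ideas come from probability theory. Liggett [11] and Ruzmaikina and Aizenman [12] characterized stationary systems of *independent* particles by Poisson mixtures. Arguin and Aizenman [13] studied correlated Gaussian increments with finitely many overlap values. Our Lemma 4 is in the spirit of Talagrand's positivity principle [14]. Here the increments are binary with an arbitrary joint law, and their independence is the conclusion.

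Section II prepares information measures, and Section III treats the single shot setting. Section IV proves the rigidity theorem. Section V gives the coding theorems, and Section VI gives a numerical example.

## II. Information Measures for Transition Matrices

The message $M^k$ is a Markov chain with transition matrix $W_s$ on a finite alphabet with at least two letters. The channel state $Z^n$ is an independent finite Markov chain with transition matrix $W_c$. Given $Z^n$, the noise bits $X_i$ are independent, and $X_i=1$ with probability $p_{Z_i}\in[0,1/2]$. For an input $c\in\mathbb F_2^n$, the receiver observes $(c+X^n,Z^n)$.

**Assumption 1.** The matrices $W_s$ and $W_c$ are irreducible and aperiodic, and $0<p_{z_0}<1/2$ for some state $z_0$.

For $\rho>0$, put $\beta=1+\rho$ and $\alpha=1/\beta$, and define
$$\sigma_z=p_z^\alpha+(1-p_z)^\alpha,\qquad \delta_z=p_z^\alpha/\sigma_z,\qquad \theta_z=\log\frac{1-\delta_z}{\delta_z}.$$
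Gallager's function is
$$G_{k,n}=2^{-\rho n}\Big(\sum_mP_{M^k}(m)^\alpha\Big)^{\beta}\;\mathrm E\prod_{i=1}^n\sigma_{Z_i}^{\beta}.$$

Let $\eta_s$ and $\eta_c$ be the Perron–Frobenius eigenvalues of $W_s(m|m')^\alpha$ and $W_c(z|z')\sigma_z^\beta$. Define
$$E_s(\rho)=\beta\log\eta_s,\qquad E_0(\rho)=\rho\log2-\log\eta_c,\qquad r(\rho)=E_0'(\rho)/E_s'(\rho).$$
By the Perron–Frobenius theorem, $G_{k,n}/e^{kE_s-nE_0}$ converges to a positive constant as $k,n\to\infty$.

The *tilted law* is defined as follows:

- the message has distribution $P_\alpha\propto P_{M^k}^\alpha$;
- the states have distribution $Q(z^n)\propto P_{Z^n}(z^n)\prod_i\sigma_{z_i}^\beta$;
- the noise has crossover probabilities $\delta_z$, and we denote its conditional distribution by $P_\alpha(x^n|z^n)$.

Up to bounded factors at the two ends, $P_\alpha$ and $Q$ are ergodic Markov chains. Let $\pi$ be the stationary distribution of the tilted state chain. Let $V_s$ and $V_2$ be the asymptotic variances per letter of $\log P_\alpha(M^k)$ and $\sum_ih(\delta_{Z_i})$, where $h$ is the binary entropy. Put
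$$V_c=\sum_{z:p_z>0}\pi(z)\delta_z(1-\delta_z)\theta_z^2,\qquad V_1=r(\rho)V_s+V_c .$$

Differentiation shows that $E_s'>0$ is the entropy rate of $P_\alpha$, and that
$$E_0'=\log2-\sum_z\pi(z)h(\delta_z)>0,\qquad E_s''=\alpha V_s,\qquad E_0''=-V_2-\alpha V_c<0 .$$
Hence $r(\rho)$ is continuous and strictly decreasing. The ordinary critical rate is $r(1)$, and the critical rate for list size $L$ is $r(L)$.

The closed formula needs one more condition.

**Assumption 2 (non-lattice).** For every real $\omega\ne0$, either $\omega\theta_z/(2\pi)\notin\mathbb Z$ for some $z$ with $p_z>0$, or the matrix $W_s(m|m')^{\alpha(1+i\omega)}$ has spectral radius smaller than $\eta_s$.

It holds, for example, when two finite nonzero values $\theta_z$ have an irrational ratio.

Finally, let $\mathrm{Poi}(y)$ be a Poisson variable with mean $y$, and define
$$\psi_L(y)=\mathrm E(\mathrm{Poi}(y)-L)_+ .$$
We have $\psi_L''(y)=e^{-y}y^{L-1}/(L-1)!$. Thus $\psi_L$ is convex and $\psi_L(y)\le\min(y,y^{L+1})$.

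## III. Single Shot Setting

### A. Problem formulation

Let the message have distribution $P_M$. Let the channel add noise $X$ in a finite abelian group $\mathcal X$ and reveal the state $Z$. An encoder $\mathsf e$ maps messages to $\mathcal X$. The decoder outputs $L$ messages, and an error occurs when the sent message is not among them. We write $\mathrm P_{\rm js}[\mathsf e]$ for the error probability under the best decoder.

For $Y$ uniform on $\mathcal X$, define
$$K_{w,z}=\#\{m:P_M(m)P_{X|Z}(Y-\mathsf e(m)|z)\ge w\}.$$
Its mean
$$\kappa(w|z)=|\mathcal X|^{-1}\#\{(m,x):P_M(m)P_{X|Z}(x|z)\ge w\}$$
does not depend on the encoder.

**Lemma 1.** Every encoder satisfies
$$\mathrm P_{\rm js}[\mathsf e]=|\mathcal X|\sum_zP_Z(z)\int_0^\infty \mathrm E(K_{w,z}-L)_+\,dw. \tag{1}$$

*Proof.* For each output, the best decoder keeps the $L$ largest of the numbers $P_M(m)P_{X|Z}(y-\mathsf e(m)|z)$. The remaining numbers sum to $\int_0^\infty(K_{w,z}-L)_+dw$. ∎

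### B. Direct and converse parts

Define $A$ and $B$ by replacing the integrand in (1) with $\psi_L(\kappa(w|z))$ and $(\kappa(w|z)-L)_+$, respectively. The quantity $B$ is the sphere-packing bound.

**Lemma 2.** We have $B\le\min_{\mathsf e}\mathrm P_{\rm js}[\mathsf e]\le A$.

*Proof.* The lower bound is Jensen's inequality. For the upper bound, choose the codewords independently and uniformly. Then $K_{w,z}$ is a sum of independent Bernoulli variables. Such a sum is smaller in the convex order than the Poisson variable with the same mean [15]. ∎

## IV. Stationary Particle Systems

### A. Formulation

Fix $\delta\in(0,1/2)$ and put $\theta=\log\frac{1-\delta}{\delta}$. A *state* $s=(J,u,\mu)$ consists of:

- a countable set $J\subset[0,1]$ of particles;
- real levels $u_j$ such that $N_t=\#\{j:u_j\ge t\}$ is finite for every $t$;
- a probability distribution $\mu$ on $\{-1,+1\}^J$.

A *move* draws $x$ from $\mu$ and replaces $u$ by $u+\theta x$. It leaves $J$ and $\mu$ unchanged. We write $s+\theta x$ for the new state and $P$ for the Markov operator.

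A random state is a *stationary system* if it satisfies the following conditions.

- **(S1)** The pairs $(s,x)$ and $(s+\theta x,-x)$ have the same distribution.
- **(S2)** Almost surely, $\mu(x_j=+1)=\delta$ for all $j$.
- **(S3)** There is a constant $C$ with $\mathrm EN_t\le Ce^{-t}$ for all $t$.

By (S1), the chain is stationary and $P$ is self-adjoint. Put $b_j=1\{x_j=+1\}$, and let $R_{jk}$ be the correlation coefficient of $b_j$ and $b_k$ under $\mu$. Two particles are *twins* if $R_{jk}=1$. A tuple of distinct particles is *free* if its coordinates are independent under $\mu$.

**Theorem 1 (Rigidity).** Suppose that a stationary system satisfies $\mathrm EN_0^q<\infty$ for some $q>2$. Then, almost surely, every finite tuple containing no two twins is free. Moreover, for every $t$ and every integer $L\ge1$,
$$\mathrm E(N_t-L)_+\ge\psi_L(\mathrm EN_t). \tag{2}$$

We assume the hypothesis of Theorem 1 throughout this section.

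### B. Weights

For $0<\varepsilon<\bar\varepsilon$, put $f(u)=\min(e^{\varepsilon u},e^{\bar\varepsilon u})$ and $\Xi=\sum_jf(u_j)$. Then
$$e^{\varepsilon v}f(u)\le f(u+v)\le e^{\bar\varepsilon v}f(u)\qquad(v\ge0). \tag{3}$$

**Lemma 3.** We can choose $\varepsilon,\bar\varepsilon$ so that $\mathrm E\,\Xi^{q'}<\infty$ for some $q'>2$.

*Proof.* Take $q'=\gamma+(1-\gamma)q>2$ with $\gamma\in(0,1)$. Hölder's inequality and (S3) give $\|N_t\|_{q'}=O(e^{-\gamma t/q'})$ for $t\ge0$.

Each particle rises in all of $K$ moves with probability $\delta^K$. Hence $P^KN_0\ge\delta^KN_{-K\theta}$, and $\|N_{-K\theta}\|_{q'}\le\delta^{-K}\|N_0\|_{q'}$. Choose $\varepsilon<\gamma/q'$ and $e^{\bar\varepsilon\theta}>1/\delta$, and sum over intervals of levels. ∎

Run the stationary chain up to time $0$. Let $\mathcal F_T$ be generated by the states up to time $-T$, and define
$$g_j^T=\mathrm E[f(u_j(0))|\mathcal F_T],\qquad g_{jk}^T=\mathrm E[f(u_j(0))f(u_k(0))|\mathcal F_T],\qquad g^T=\sum_jg_j^T .$$
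These are martingales as $T$ decreases. We often omit $T$. A prime then denotes the index $T-1$, and $x$ denotes the intervening move.

As functions of the levels at time $-T$, the weights inherit (3) in each variable. Hence there is a constant $c>0$ with the following properties.

- **(W1)** The ratios $g_j'/g_j$ and $g_{jk}'/g_{jk}$ lie in $[c,1/c]$.
- **(W2)** Changing $x_j$ from $-1$ to $+1$ increases $g_j'$ by at least $cg_j$, and increases $g_{jk}'$ by at least $cg_{jk}$.

### C. Positivity of conditional correlations

Call a tuple $S$ *admissible* if it is free, or if it is a pair with $0\le R_{jk}<1$. The empty tuple and all singletons are free.

The distribution $\mu_S$ of $x_S$ for an admissible tuple has full support and satisfies
$$\frac{\mu_S(-\xi)}{\mu_S(\xi)}=e^{\theta\,a_S\cdot\xi}\qquad(\xi\in\{-1,+1\}^S) \tag{4}$$
for a vector $a_S$ with entries in $[1/2,1]$. For a free tuple, all entries equal $1$. For a pair, both entries equal the number $a$ given by
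$$e^{2\theta a}=\frac{(1-\delta)^2+R_{jk}\delta(1-\delta)}{\delta^2+R_{jk}\delta(1-\delta)}.$$

**Lemma 4.** Almost surely, whenever $j\ne k$ and the tuples $S$, $(S,j)$, $(S,k)$ are admissible,
$$\mathrm{Cov}_\mu(b_j,b_k\mid x_S=\xi)\ge0\quad\text{for every }\xi .$$

*Proof. Step 1: local finiteness.* By the spectral theorem, $P^{2T}\Xi$ converges in $L^2$ to some $\Lambda\ge0$ with $P^2\Lambda=\Lambda$. The function $\bar\Lambda=\Lambda+P\Lambda$ is $P$-harmonic, so moves almost surely leave it unchanged. Conditioning on $\{\bar\Lambda\le M\}$ preserves all hypotheses. Since the claim is an almost sure statement, we may assume $\bar\Lambda\le M$. Then $\Pr(g^{2T}>2M)\to0$.

Let $Y_r$ be the sum of $\prod_{j\in S}f(u_j(0))$ over free $r$-tuples. We have $\mathrm E[Y_r|\mathcal F_T]\le(g^T)^r$, so
$$\mathrm E[Y_r1\{g^{2T}\le2M\}]\le(2M)^r.$$
Fatou's lemma gives $\mathrm EY_r<\infty$. Together with $\mathrm E\,\Xi^2<\infty$, this shows that the expected number of admissible $r$-tuples with levels in a bounded set is finite.

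*Step 2: invariant measures.* Define a measure on pairs $(s,S)$ by
$$\nu_r(F)=\mathrm E\sum_{S\text{ admissible},\,|S|=r}e^{a_S\cdot u_S}F(s,S).$$
Let $P_\xi$ be the move conditioned on $x_S=\xi$. For $r=0$, it is $P$. Condition (S1) gives, for nonnegative $F$,
$$\mathrm E\sum_S\mu_S(\xi)\,P_\xi F=\mathrm E\sum_S\mu_S(-\xi)\,F .$$
Moves do not change $\mu$, so this identity and (4) show that $\nu_r$ is invariant under every $P_\xi$.

In particular, the distribution of $u_S$ under $\nu_r$ is invariant under translations by $2\theta\mathbb Z^r$. By Step 1, it gives uniformly bounded mass to unit cubes.

*Step 3: exclusion of negative covariance.* Fix $r,\xi$ and $D,\gamma>0$. For an admissible extension $(S,j)$, put
$$w_j=\exp\big(a_{(S,j)}\cdot u_{(S,j)}-a_S\cdot u_S\big).$$
Under $P_\xi$, the weight $w_j$ is multiplied by a factor whose mean, by (4), is
$$e^{-\theta a_S\cdot\xi}\sum_{\zeta=\pm1}\frac{\mu_{(S,j)}(-\xi,-\zeta)}{\mu_S(\xi)}=1 .$$
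This factor is an increasing affine function of $b_j$, with slope at least some $c_1=c_1(r,\delta)>0$. Call $(j,k)$ *bad* if its conditional covariance is at most $-\gamma$. For a bad pair, each move multiplies the mean of $w_jw_k$ by at most $1-c_1^2\gamma$. We may take $\gamma<c_1^{-2}$.

Let $\pi_K$ be the restriction of $\nu_r$ to $u_S\in[-D,D]^r-K\theta\xi$. Then $\pi_KP_\xi^K=\pi_0$, and all these measures have the same finite mass.

Let $W$ be the sum of $w_j$ over admissible extensions with $|u_j|\le D+K\theta$. Step 2, applied to $\nu_{r+1}$, gives $\pi_K(W)=O(K)$. A bad pair that has $|u_j|,|u_k|\le D$ after $K$ moves was counted in $W$ at the start. At the end, its product $w_jw_k$ is bounded below by a positive constant. Therefore
$$\pi_0\{\text{some bad pair has }|u_j|,|u_k|\le D\}\le\pi_K\{W>K^2\}+O\big(K^4(1-c_1^2\gamma)^K\big).$$
The right side tends to zero as $K\to\infty$. Now let $D\to\infty$ and $\gamma\to0$. ∎

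With $S$ empty, Lemma 4 gives $R_{jk}\ge0$. Thus every pair of non-twins is admissible. With $S=(i)$, averaging over $x_i$ gives
$$R_{jk}\ge R_{ij}R_{ik}.$$
This also holds trivially when $j$ or $k$ is a twin of $i$. Hence $R_{jk}>0$ is an equivalence relation. We call its classes *clusters*, and put $g_{\mathcal C}=\sum_{j\in\mathcal C}g_j$ for a cluster $\mathcal C$.

### D. Absence of partial correlations

**Lemma 5.** As $T\to\infty$, we have $\mathrm E\sum_{\mathcal C}(g_{\mathcal C}^T)^2\to0$.

*Proof.* By (W2) and $R_{jk}\ge0$,
$$\mathrm{Var}(g'|\mathcal F_T)\ge c^2\delta(1-\delta)\sum_{j,k}R_{jk}g_jg_k .$$
The expectations of the left side have a sum over $T$ of at most $\mathrm E\,\Xi^2$. So, for each $\gamma>0$, the pairs with $R_{jk}\ge\gamma$ contribute $o(1)$ to $\mathrm E\sum g_jg_k$.

Also, $g_jg_k$ is a submartingale as $T$ decreases. Hence the pairs with $0<R_{jk}<\gamma$ contribute at most
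$$\mathrm E\sum_{0<R_{jk}<\gamma}f(u_j)f(u_k),$$
uniformly in $T$. This tends to zero as $\gamma\to0$, by dominated convergence. ∎

The next lemma is the central step. The weight of a cluster starts near zero, so it must fluctuate without bound to reach order one. We show that partially correlated pairs permit only bounded fluctuation.

**Lemma 6.** Almost surely, $R_{jk}\in\{0,1\}$ for all $j,k$.

*Proof.* Fix $\gamma>0$. Call $(i,j)$ an *edge* if $\gamma\le R_{ij}\le1-\gamma$, and put
$$\Pi_i=\sum_{j:(i,j)\text{ edge}}g_{ij},\qquad\Pi_{\mathcal C}=\sum_{i\in\mathcal C}\Pi_i .$$
Terms with zero weight are omitted below. Constants may depend on $\gamma$.

*Step 1: fluctuation seen from one particle.* Put
$$\bar\Pi_i=\mathrm E[\Pi_i'|\mathcal F_T,x_i],\qquad v_i=\mathrm E[(\Pi_i'-\bar\Pi_i)^2|\mathcal F_T],\qquad \Phi_T=\mathrm E\sum_i\Pi_i\log\frac{\Pi_i}{g_i}.$$
Each summand of $\Phi_T$ is at least $-g_i$, so $\Phi_T\ge-\mathrm E\,\Xi$. Lemma 3 gives $\Phi_0\le\mathrm E\,\Xi^2\log^+\Xi<\infty$.

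Given $\mathcal F_T$, the weight $g_i'$ is a function of $x_i$. Thus
$$\mathrm E\Big[\Pi_i'\log\frac{\Pi_i'}{g_i'}\Big|\mathcal F_T\Big]
=\mathrm E\Big[\Pi_i'\log\frac{\Pi_i'}{\bar\Pi_i}+\bar\Pi_i\log\frac{\bar\Pi_i}{g_i'}\Big|\mathcal F_T\Big]
\ge\frac c2\frac{v_i}{\Pi_i}+\Pi_i\log\frac{\Pi_i}{g_i}.$$
For the first term we used (W1) and $y\log(y/a)-y+a\ge(y-a)^2/(2\max(y,a))$. For the second we used the log-sum inequality. Summing, we obtain
$$\sum_{T\ge1}\mathrm E\sum_i\frac{v_i^T}{\Pi_i^T}<\infty,\qquad
\sup_T\mathrm E\sum_i\Pi_i^T\log^+\frac{\Pi_i^T}{g_i^T}<\infty. \tag{5}$$

*Step 2: fluctuation of a cluster.* Define the residual
$$e_{j|i}=b_j-\mathrm E_\mu[b_j|x_i]=(b_j-\delta)-R_{ij}(b_i-\delta).$$
By (W2),
$$\Pi_i'-\bar\Pi_i=\sum_jd_{ij}(x_i)e_{j|i}\quad\text{with}\quad d_{ij}(\pm1)\ge cg_{ij}.$$
By Lemma 4, the residuals $e_{j|i}$ have nonnegative covariances given either value of $x_i$. Therefore any coefficients with $|A_{ij}(\pm1)|\le Cg_{ij}$ satisfy
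$$\Big\|\sum_jA_{ij}(x_i)e_{j|i}\Big\|_{L^2(\mu)}\le\frac Cc\sqrt{v_i}. \tag{6}$$

Now consider $\Delta=g_{ij}'-g_{ij}$ for one edge. It is a mean-zero function of $(x_i,x_j)$, bounded by $g_{ij}/c$. The part $\Delta-\mathrm E_\mu[\Delta|x_i]$ equals a function of $x_i$ times $e_{j|i}$. The part $\mathrm E_\mu[\Delta|x_i]$ is a multiple of
$$b_i-\delta=\frac{e_{i|j}+R_{ij}e_{j|i}}{1-R_{ij}^2}.$$
All the resulting coefficients are $O(g_{ij})$, because $R_{ij}\le1-\gamma$.

The edge relation is symmetric, and edges lie inside clusters. Collecting terms gives
$$\Pi_{\mathcal C}'-\Pi_{\mathcal C}=\sum_{i\in\mathcal C}\sum_jA_{ij}(x_i)e_{j|i},\qquad|A_{ij}|\le Cg_{ij}.$$
By (6) and the Minkowski and Cauchy–Schwarz inequalities,
$$\frac{\mathrm{Var}(\Pi_{\mathcal C}'|\mathcal F_T)}{\Pi_{\mathcal C}}\le C'\sum_{i\in\mathcal C}\frac{v_i}{\Pi_i}. \tag{7}$$

*Step 3: conclusion.* For $\eta>0$, put $\varphi(y)=y\log(1+y/\eta)$. Then $0\le\varphi''(y)\le2/y$. Taylor's formula, (W1), (7) and (5) give
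$$\mathrm E\sum_{\mathcal C}\varphi(\Pi_{\mathcal C}^0)\le\mathrm E\sum_{\mathcal C}\varphi(\Pi_{\mathcal C}^T)+C_0, \tag{8}$$
where $C_0$ depends on neither $T$ nor $\eta$.

We claim that the expectation on the right tends to zero as $T\to\infty$. For $M>1$,
$$\sup_{\mathcal C}\Pi_{\mathcal C}\le M\sup_{\mathcal C}g_{\mathcal C}+\sum_i\Pi_i1\{\Pi_i>Mg_i\}.$$
The first term tends to zero in probability by Lemma 5. The second has mean $O(1/\log M)$ by (5). Hence $\sup_{\mathcal C}\Pi_{\mathcal C}^T\to0$ in probability.

Choose $\zeta\in(0,1)$ with $1+\zeta<q'/2$. Then
$$\sum_{\mathcal C}\varphi(\Pi_{\mathcal C})\le C_\eta\Big(\sup_{\mathcal C}\Pi_{\mathcal C}\Big)^\zeta\,\mathrm E[\Xi^2|\mathcal F_T]\le C_\eta\,\mathrm E[\Xi^2|\mathcal F_T]^{1+\zeta}.$$
The middle expression tends to zero in probability, and the last is uniformly integrable. This proves the claim.

Thus (8) gives
$$\mathrm E\sum_{\mathcal C}\Pi^0_{\mathcal C}\log(1+\Pi^0_{\mathcal C}/\eta)\le C_0\qquad\text{for every }\eta>0.$$
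Letting $\eta\to0$ forces $\Pi_{\mathcal C}^0=0$ for all clusters, almost surely. Since $f>0$, there are no edges. Finally, let $\gamma\to0$. ∎

### E. Proof of Theorem 1

By Lemma 6, two non-twins are uncorrelated. They are therefore independent, because their coordinates are binary.

We proceed by induction on the size of the tuple. Let $(S,j,k)$ contain no two twins, and suppose that $(S,j)$ and $(S,k)$ are free. The conditional means of $b_j$ and $b_k$ given $x_S$ both equal $\delta$. So the conditional covariances average to $\mathrm{Cov}_\mu(b_j,b_k)=0$. They are nonnegative by Lemma 4, so they all vanish. Hence $(S,j,k)$ is free.

To prove (2), condition on $\mathcal F_T$ and put $\ell_j=\Pr(u_j(0)\ge t|\mathcal F_T)$. Only finitely many $\ell_j$ are nonzero. The indicators $1\{u_j(0)\ge t\}$ are independent across twin classes and comonotone within each class. A comonotone sum is maximal in the convex order [15]. Hence $N_t$ dominates, in that order, a sum of independent Bernoulli variables with means $\ell_j$.

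Such a sum can be coupled with $\mathrm{Poi}(\sum_j\ell_j)$ so that their $L^1$ distance is at most $\sum_j\ell_j^2$. Therefore
$$\mathrm E(N_t-L)_+\ge\mathrm E\,\psi_L\Big(\sum_j\ell_j\Big)-\mathrm E\sum_j\ell_j^2\ge\psi_L(\mathrm EN_t)-\mathrm E\sum_j\ell_j^2 .$$
Since $\ell_j\le g_j/f(t)$, the last term tends to zero by Lemma 5. ∎

## V. $n$-fold Markovian Conditional Additive Channel

### A. Formulation and finite-length bound

We return to the model of Section II. Let $\mathrm P_{\rm j}(k,n,L)$ be the minimum error probability over all encoders and all decoders with list size $L$. Let $A(k,n,L)$ and $B(k,n,L)$ be the corresponding bounds of Section III. Lemma 2 gives the following.

**Theorem 2 (Direct Bound).** For all $k,n,L$, we have $\mathrm P_{\rm j}(k,n,L)\le A(k,n,L)$.

For the converse, fix $\rho$ and let $k=nr(\rho)+o(\sqrt n)$. Fix an encoder and a state sequence $z^n$, and let $Y^n$ be uniform. Define the level of message $m$ by
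$$u_m=\log\big(\sqrt n\,2^nP_\alpha(m)P_\alpha(Y^n-\mathsf e(m)|z^n)\big).$$
Put $N_t^{(n)}=\#\{m:u_m\ge t\}$ and $\lambda_n(t|z^n)=\mathrm EN_t^{(n)}$. A change of variables in (1) gives
$$\mathrm P_{\rm js}[\mathsf e]=\frac{G_{k,n}}{n^{\beta/2}}\,\mathrm E_QF_n,\qquad
F_n=\int_{\mathbb R}\beta e^{\beta t}\,\mathrm E(N_t^{(n)}-L)_+\,dt. \tag{9}$$
In the same way,
$$A(k,n,L)=\frac{G_{k,n}}{n^{\beta/2}}\,\mathrm E_QF_n^*,\qquad
F_n^*=\int_{\mathbb R}\beta e^{\beta t}\,\psi_L(\lambda_n(t|z^n))\,dt. \tag{10}$$

Put $\delta=\delta_{z_0}$, $\theta=\theta_{z_0}$ and $I=\{i:z_i=z_0\}$. Call $z^n$ *good* if $|I|\ge\pi(z_0)n/2$.

**Lemma 7.** Under Assumption 1, let $0<\rho<L$. The following statements hold uniformly over encoders.

1. For good $z^n$, we have $\lambda_n(t|z^n)\le Ce^{-t}$.
2. Fix $t$ and $\gamma>0$. Count the messages with $u_m\ge t$ whose fraction of disagreements with $Y^n$ on $I$ differs from $\delta$ by more than $\gamma$. The expected count tends to zero, uniformly over good $z^n$.
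3. Sequences that are not good contribute $o(1)$ to $\mathrm E_QF_n^*$, and $\mathrm E_QF_n^*=\Theta(1)$.

*Proof.* Let $U=\log(\sqrt n\,2^nP_\alpha(M^k)P_\alpha(X^n|Z^n))$ under the tilted law. A change of measure gives
$$\lambda_n(t|z^n)=\sqrt n\;\mathrm E[e^{-U}1\{U\ge t\}\mid z^n]. \tag{11}$$
Given $z^n$, the coordinates in $I$ contribute to $U$ a constant minus $\theta$ times a $\mathrm{Bin}(|I|,\delta)$ variable, independently of the rest. For good $z^n$, every unit interval therefore has probability $O(n^{-1/2})$. This proves statement 1. The same change of measure and the binomial Chernoff bound prove statement 2.

For every $z^n$, (11) gives $\lambda_n\le\sqrt n e^{-t}$. Since $1<\beta<L+1$, we obtain $F_n^*=O(n^{\beta/2})$ for every $z^n$, and $F_n^*=O(1)$ for good $z^n$. The sequences that are not good have exponentially small $Q$-probability.

It remains to bound $\mathrm E_QF_n^*$ from below. We have $\mathrm EU=nE_0'-kE_s'+O(\log n)=o(\sqrt n)$ and $\mathrm{Var}\,U=O(n)$. So, with $Q$-probability at least $1/2$, the sequence $z^n$ is good and the part of $U$ outside the centered binomial is $O(\sqrt n)$ with conditional probability at least $1/2$. For such $z^n$, the binomial local limit theorem gives $\Pr(0\le U\le\theta\,|z^n)=\Omega(n^{-1/2})$. Thus $\lambda_n(0|z^n)$, and hence $F_n^*$, is bounded away from zero. ∎

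### B. Large deviation bounds including the constant factor

**Theorem 3 (Converse Bound).** Suppose that Assumption 1 holds. Let $1<\rho<L$ and $k=nr(\rho)+o(\sqrt n)$. Then
$$\lim_{n\to\infty}\frac{\mathrm P_{\rm j}(k,n,L)}{A(k,n,L)}=1 .$$

*Proof.* By Theorem 2, (9), (10) and Lemma 7, it suffices to prove $F_n\ge F_n^*-o(1)$ uniformly over encoders and good state sequences.

Suppose instead that $F_n\le F_n^*-\gamma$ along a subsequence, for some $\gamma>0$. Then $F_n$ is bounded. By Helly's theorem, we may assume that $\lambda_n$ converges to a monotone function $\lambda$ at its continuity points.

*Step 1: a stationary system.* For $i\in I$, put $x_m(i)=+1$ if $Y_i\ne\mathsf e(m)_i$, and $x_m(i)=-1$ otherwise. Flipping $Y_i$ changes $u_m$ by $\theta x_m(i)$ and reverses the sign of the column $x(i)$.

Let $\mu_n$ be the empirical distribution of these columns. Give each message an independent uniform name in $[0,1]$, and discard messages of level $-\infty$. This defines a random state $s_n$.

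Choose $i$ uniformly from $I$, and let $s_n'$ be the state after flipping $Y_i$. Since $Y^n$ is uniform,
$$(s_n,x(i))\ \overset{d}{=}\ (s_n',-x(i)). \tag{12}$$
The flip changes $\mu_n$ by at most $1/|I|$ in total variation.

List the particles in decreasing order of level, padding the list with level $-\infty$. Their names and levels, their column distribution, and the sampled column take values in a compact metrizable product space. Pass to a weakly convergent subsequence, and discard particles whose limiting level is $-\infty$.

By Lemma 7(1), the limit has finitely many particles above each level and satisfies (S3). Its names remain independent and uniform, hence distinct. Lemma 7(2) gives (S2). The particles above level $t$ after a move come from those above $t-\theta$ before it. Therefore (12) passes to the limit for continuous test functions that depend only on the particles above a fixed level. This gives (S1).

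At each continuity point $t$ of $\lambda$, the limit almost surely has no particle at level $t$. Hence $N_t^{(n)}$ converges in distribution to $N_t$, and $\mathrm EN_t\le\lambda(t)$.

*Step 2: more than two moments.* Fatou's lemma and the boundedness of $F_n$ give $\int e^{\beta t}\mathrm E(N_t-L)_+dt<\infty$. By monotonicity,
$$\mathrm E(N_t-L)_+=O(e^{-\beta t}).$$

Put $t_K=K\theta(1-2\delta)$. Let $\ell_K$ be the probability that a single particle rises by at least $t_K$ in $K$ moves. The relative entropy $D(1-\delta\|\delta)$ equals $\theta(1-2\delta)$, so $\ell_K=e^{-t_K+o(K)}$.

If $N_0\ge(L+1)/\ell_K$ now, the conditional mean of $N_{t_K}$ after $K$ moves is at least $L+1$. Stationarity gives
$$\Pr\big(N_0\ge(L+1)/\ell_K\big)\le\mathrm E(N_{t_K}-L)_+=O(e^{-\beta t_K}).$$
Thus $\mathrm EN_0^q<\infty$ for every $q<\beta$. Since $\beta=1+\rho>2$, Theorem 1 applies.

*Step 3: conclusion.* The function
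$$\chi(y)=\mathrm E(L-\mathrm{Poi}(y))_+=\psi_L(y)-y+L$$
is decreasing. By (2),
$$\mathrm E(L-N_t)_+\ge\chi(\mathrm EN_t)\ge\chi(\lambda(t))$$
at continuity points of $\lambda$. The function $N\mapsto(L-N)_+$ is bounded on nonnegative integers, so
$$\lim_n\mathrm E(N_t^{(n)}-L)_+=\lambda(t)-L+\mathrm E(L-N_t)_+\ge\psi_L(\lambda(t)).$$

Fatou's lemma now gives $\liminf F_n\ge\int\beta e^{\beta t}\psi_L(\lambda(t))dt$. By Lemma 7(1) and dominated convergence, this integral equals $\lim F_n^*$. This is a contradiction. ∎

In the non-lattice case, the common asymptotic value is determined by Perron–Frobenius data, so it can be calculated with complexity $O(1)$.

**Theorem 4 (Exact Asymptotics).** Suppose that Assumptions 1 and 2 hold. Let $1<\rho<L$ and $k=nr(\rho)+o(\sqrt n)$. Then
$$\mathrm P_{\rm j}(k,n,L)=(1+o(1))\,\frac{\Gamma(L-\rho)}{\rho\,\Gamma(L)}\cdot
\frac{G_{k,n}}{(2\pi nV_1)^{(1+\rho)/2}\sqrt{1+(1+\rho)V_2/V_1}},$$
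and
$$\lim_{n\to\infty}\frac{\mathrm P_{\rm j}(k,n,L)}{B(k,n,L)}=\frac{L^\rho\,\Gamma(L-\rho)}{\Gamma(L)}. \tag{13}$$

*Proof.* Put $\xi_n=\mathrm E[U|z^n]/\sqrt n$. Under $Q$, the Markov chain central limit theorem gives $\xi_n\Rightarrow\mathcal N(0,V_2)$, and the empirical distribution of $z^n$ converges to $\pi$ in probability.

Consider state sequences whose empirical distributions tend to $\pi$ and for which $\xi_n\to\xi$. The conditional characteristic function of $U$ is the product of a Markovian source factor and binomial factors. Near zero, it has the Gaussian expansion with variance $nV_1(1+o(1))$. By Assumption 2, it decays exponentially on compact sets not containing zero.

The Fourier proof of the non-lattice local limit theorem [16], [17] therefore applies. For every bounded interval $\Delta$ of length $|\Delta|$,
$$\sqrt n\,\Pr(U\in\Delta|z^n)\to|\Delta|\,\phi(\xi),\qquad\phi(\xi)=(2\pi V_1)^{-1/2}e^{-\xi^2/(2V_1)}.$$
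By (11) and the concentration bound in Lemma 7, we get $\lambda_n(t|z^n)\to\phi(\xi)e^{-t}$.

Two integrations by parts give
$$\int_{\mathbb R}\beta e^{\beta t}\psi_L(\phi e^{-t})\,dt=\frac{\phi^\beta}{\rho}\int_0^\infty y^{-\rho}\psi_L''(y)\,dy=\frac{\phi^\beta\,\Gamma(L-\rho)}{\rho\,\Gamma(L)}.$$
With $(y-L)_+$ in place of $\psi_L(y)$, the same integral equals $\phi^\beta L^{-\rho}/\rho$. Finally, for $\xi\sim\mathcal N(0,V_2)$,
$$\mathrm E\,\phi(\xi)^\beta=(2\pi V_1)^{-\beta/2}(1+\beta V_2/V_1)^{-1/2}.$$
Lemma 7 justifies dominated convergence in (10) and in its analogue for $B$. Theorem 3 completes the proof. ∎

**Remark 1.** If we put $L=1$ in the expression for $A$ and specialize to uniform messages and a memoryless channel, we recover the form of Honda's random coding formula [6]. Theorem 4 shows that, for $1<\rho<L$, the corresponding list formula is the performance of the best code.

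**Remark 2.** The condition $\rho>1$ is used only in Step 2 of the proof of Theorem 3. The lower bound $(1-o(1))A$ therefore also holds for any $L\ge1$ and $0<\rho<L$, for encoder sequences such that $\mathrm E(N_0^{(n)})^q$ is bounded uniformly over good $z^n$ for some $q>2$. For $\rho\le1$, a small error probability does not supply this moment through our argument. We make no claim about unrestricted codes in that range.

## VI. Numerical Example

Consider the BSC with crossover probability $p$ and $2^k$ equiprobable messages. This is a lattice case, so we use Theorem 3 directly. Put $w_d=p^d(1-p)^{n-d}$ for $0\le d\le n$, and $w_{n+1}=0$. For $1<\rho<L$ and $k=nr(\rho)+o(\sqrt n)$,
$$\mathrm P_{\rm j}(k,n,L)=(1+o(1))\,2^{n-k}\sum_{d=0}^n(w_d-w_{d+1})\,\psi_L\Big(2^{k-n}\sum_{i=0}^d\binom ni\Big).$$
The right side requires $O(n)$ arithmetic operations.

For $p=0.01$, we have $r(1)\approx0.559$, $r(2)\approx0.325$ and $r(3)\approx0.204$ bits per channel use. The formula thus gives the optimal error probability between the rates $r(2)$ and $r(1)$ for $L=2$, and between $r(3)$ and $r(1)$ for $L=3$.

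Table II evaluates (13). In the non-lattice case, it is the factor by which even the best code exceeds the sphere-packing bound.

**Table II. The factor $L^\rho\Gamma(L-\rho)/\Gamma(L)$**

| | $L=2$ | $L=3$ | $L=4$ | $L=8$ |
|---|---|---|---|---|
| $\rho=1.5$ | 5.01 | 2.30 | 1.77 | 1.29 |
| $\rho=2$ | – | 4.50 | 2.67 | 1.52 |
| $\rho=3$ | – | – | 10.67 | 2.44 |
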